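# Ensemble Size for Lossless Random Projection of Singular Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular covariance matrix can be regularized by compressing it with many random projections and averaging the results. We ask how large the ensemble must be for this operation to lose no information. For $d\times d$ matrices of rank $\rho$ and projections to dimension $k\le\rho$, we find that order $d\rho/k^2$ projections are necessary and sufficient. Above this size, one random ensemble determines every such matrix exactly, and stably in the trace norm. This saves a factor $k$ over the theory of rank-one measurements. Stability in the Frobenius norm has a different threshold, which we also determine up to absolute constants, and which is of larger order when $k\gg\sqrt\rho$ and $\rho\ll d$. The bounds involve neither logarithmic factors nor condition numbers.

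*Keywords:* Singular covariance; random projection ensembles; low-rank recovery; transportation inequality.

## 1. Introduction

When features outnumber observations, the sample covariance matrix is singular and must be modified before it can be inverted. Marzetta, Tucci and Simon [14] proposed to do this by averaging over random low-dimensional projections. The resulting ensembles have been used in discriminant analysis [5] and in continuous optimization [9].

Let $M$ be a $d\times d$ positive semi-definite (PSD) matrix of rank $\rho$. Let $R,R_1,\dots,R_m$ be independent $k\times d$ matrices with i.i.d. standard Gaussian entries. The covariance and inverse covariance approximators are

$$\widehat{\mathrm{cov}}_k^{\pm}(M)=\frac1m\sum_{i=1}^m R_i^T(R_iMR_i^T)^{\pm1}R_i, \tag{1.1}$$

and their expectations are denoted by $\mathrm{cov}_k^\pm(M)$. We call the $k\times k$ matrices $R_iMR_i^T$ the *compressions* of $M$.

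Kabán [8] studied how large $m$ must be for (1.1) to approach its expectation, and obtained the order $d$ for fixed $k$ and $\rho$. Here we regard (1.1) as a function of $M$, with the projections known, and ask a different question. How large must the ensemble be for this function to be invertible, and for the compressions to determine $M$ stably?

Beyond that size, the Monte Carlo error is due entirely to the use of an average. The same $m$ compressions then determine the output of the infinite ensemble exactly.

### 1.1. Context and summary of main results

Previous analyses of (1.1) concern its expectation [14], its Monte Carlo error [8], and its asymptotic equivalence to ridge regularization [12]. Algorithms that reconstruct a covariance matrix, or its eigenvectors, from several compressions appear in [6,15].

The closest guarantees we know of concern $k=1$. In that case $\mathcal O(d\rho)$ quadratic measurements suffice for stable recovery [1,2,11], and optimal condition numbers have recently been studied in [18]. Kabanava, Kueng, Rauhut and Terstiege [10, Theorem 4] showed, for complex Gaussian vectors, that positivity alone forces uniqueness at this sample size. Their error bounds hold in both the trace norm and the Frobenius norm, and ours are modelled on them.

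The diagonal entries of the compressions are $mk$ independent quadratic measurements, so these results give a sufficient size of order $d\rho/k$. To do better one must use all $k(k+1)/2$ entries of each compression, although they are generated by only $k$ random vectors. A direct union bound does not achieve this. The compressions of a rank-one matrix involve just $mk$ Gaussian variables, whereas a net of rank-$\rho$ matrices has $e^{\Omega(d\rho)}$ elements.

Our main results, Theorems 4.1, 4.2 and 5.1, can be summarized as follows.

- An ensemble of order $d\rho/k^2$ is necessary and sufficient for either approximator to determine $M$. At this size, reconstruction from the compressions is stable in the trace norm, simultaneously for all $M$.
- If $mk(k+1)/2<\rho(d-\rho)$, no method of combining the compressions estimates $\mathrm{cov}_k^\pm(M)$ better than a fixed multiple of the identity, in the worst case over orthogonal projection matrices $M$ of rank $\rho$.
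- For stability in the Frobenius norm, the necessary and sufficient order is

$$m_F=\begin{cases} d\rho/k^2, & k\le\sqrt\rho,\\ d\sqrt\rho/k, & \sqrt\rho\le k\le d/\sqrt\rho,\\ d^2/k^2, & k\ge d/\sqrt\rho.\end{cases} \tag{1.2}$$

For example, if $k$ and $\rho$ are both of order $d^{2/3}$, exact reconstruction takes order $d^{1/3}$ projections and Frobenius stability takes order $d^{2/3}$. There is no such separation for $k=1$.

The proof charges each eigenvector only for the information needed to specify it. Controlling a data-dependent choice by its entropy is an established idea [17]. Montanari and Zhou [16] combined entropy and Wasserstein bounds to study a fixed number of adaptively chosen projection directions. We use the sequential coupling of Marton [13] and Talagrand [19], together with a nested net, to control all the eigenvectors in their order of importance.

Throughout, $1\le k\le\rho<d$ and $\bar\rho=d-\rho$. Statements about the expectation $\mathrm{cov}_k^-$ assume $k<\rho-1$. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The Euclidean norm is $|\cdot|$, and $\langle X,W\rangle=\mathrm{Tr}(X^TW)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equivalence up to such constants.

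## 2. Tools

We first quote some Gaussian inequalities and apply them to a single compression. The last two subsections construct the net and the coupling.

### 2.1. Known results on Gaussian measures

**(F1)** Let $\gamma$ be the standard Gaussian measure on a Euclidean space. Every probability measure $\mu$ on that space has a coupling $(z,g)$ with $\gamma$ such that $\mathrm E|z-g|^2\le2\,\mathrm{KL}(\mu\|\gamma)$ [19].

**(F2)** If $P$ is a polynomial of degree at most two in independent Gaussian variables, with coefficients in any normed space, then $(\mathrm E\|P\|^2)^{1/2}\le C\,\mathrm E\|P\|$ [3, Section 3.2].

**(F3)** We have $\mathrm E\|R\|^2\le Cd$. For a standard Gaussian vector $g$, a symmetric matrix $W$ and $t>0$,

$$\Pr\{|g^TWg-\mathrm{Tr}\,W|>C(\|W\|_2\sqrt t+\|W\|t)\}\le2e^{-t}.$$

Both statements are in [20, Chapters 4 and 6].

### 2.2. Expected norms of a compression

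For symmetric $X$ and $p\in\{1,2\}$, define

$$D_p(X)=\frac1{mk}\sum_{i=1}^m\|R_iXR_i^T\|_p,\qquad \bar D_p(X)=\mathrm E\,D_p(X),\qquad \Delta(X)=RXR^T-(\mathrm{Tr}\,X)I_k .$$

We shall also use the following interpolation norm, whose two expressions agree by duality. All matrices in it are symmetric.

$$\|X\|_\star=\min_{X=Y+Z}\big(\|Y\|_1+\sqrt k\|Z\|_2\big)=\max_{\|W\|\le1,\ \|W\|_2\le\sqrt k}\langle X,W\rangle. \tag{2.1}$$

**Lemma 2.1.** *For symmetric $X$ and $W$,*

$$\mathrm E\|\Delta(X)\|_p^2\le Ck^2\|X\|_p^2\qquad(p=1,2), \tag{2.2}$$

$$\mathrm E\|\Delta(W)\|^2\le Ck^2\qquad\text{if }\|W\|\le1\text{ and }\|W\|_2\le\sqrt k, \tag{2.3}$$

$$\bar D_1(X)\asymp\|X\|_\star+|\mathrm{Tr}\,X|,\qquad \bar D_2(X)\asymp\|X\|_2+|\mathrm{Tr}\,X|/\sqrt k. \tag{2.4}$$

**Proof.** Summing separately over diagonal and off-diagonal entries gives

$$\mathrm E\langle RXR^T,RWR^T\rangle=k(k+1)\langle X,W\rangle+k\,\mathrm{Tr}\,X\ \mathrm{Tr}\,W. \tag{2.5}$$

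This proves (2.2) for $p=2$ and, with (F2), the second part of (2.4). Expanding $X$ in its eigenbasis gives $\mathrm E\|\Delta(X)\|_1\le2k\|X\|_1$, so (F2) yields (2.2) for $p=1$.

For (2.3), apply (F3) with $g=R^Tz$, where $z$ runs over a $1/4$-net of the unit sphere of $\mathbb R^k$ of size at most $9^k$. We obtain $\Pr\{\|\Delta(W)\|>C(k+t)\}\le2e^{-t}$, and integration gives (2.3).

It remains to treat $\bar D_1$. If $X=Y+Z$, then

$$\|RXR^T\|_1\le k|\mathrm{Tr}\,X|+\|\Delta(Y)\|_1+\sqrt k\|\Delta(Z)\|_2,$$

and the upper bound follows from (2.2). In the other direction, Jensen's inequality gives $\bar D_1(X)\ge|\mathrm{Tr}\,X|$. For $W$ as in (2.3), equation (2.5), Cauchy–Schwarz and (F2) give

$$k(k+1)\langle X,W\rangle=\mathrm E\langle RXR^T,\Delta(W)\rangle\le\mathrm E\big[\|RXR^T\|_1\|\Delta(W)\|\big]\le Ck^2\bar D_1(X).$$

Maximizing over $W$ completes the proof. □

### 2.3. A nested net of orthogonal matrices

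Write $U_{\le n}$ for the first $n$ columns of $U$. Call $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ *ordered* if $|\lambda_1|\ge\dots\ge|\lambda_d|$.

**Lemma 2.2.** *For $\eta\in(0,1)$ there is a finite set $\mathcal U$ of $d\times d$ orthogonal matrices with the following properties.*

*(i) For each $n$, the set $\{V_{\le n}:V\in\mathcal U\}$ has at most $(3/\eta)^{dn}$ elements.*

*(ii) For every orthogonal $U$ there is $V\in\mathcal U$ such that, for all ordered $\Lambda$,*

$$\|U\Lambda U^T-V\Lambda V^T\|_\bullet\le4\sqrt\eta\,\|\Lambda\|_\bullet,\qquad\bullet\in\{1,2,\star\}.$$

**Proof.** Choose the columns successively. Given $v_1,\dots,v_{n-1}$, let $v_n$ range over an $\eta$-net of the unit sphere of their orthogonal complement, of size at most $(3/\eta)^d$. This defines $\mathcal U$ and proves (i).

Given $U=[u_1,\dots,u_d]$, put $O_0=I$. Suppose that $O_{n-1}$ is orthogonal and maps $u_j$ to $v_j$ for $j<n$. Then $w=O_{n-1}u_n$ is orthogonal to these $v_j$, so we may choose $v_n$ with $|v_n-w|\le\eta$.

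Let $T$ be the rotation in the plane of $w$ and $v_n$ that takes $w$ to $v_n$, with $T=I$ if they coincide. It fixes $v_1,\dots,v_{n-1}$, and $\|T-I\|_1\le2\eta$. Set $O_n=TO_{n-1}$. By induction, $V_{\le n}=O_nU_{\le n}$ and $\|O_n-I\|_1\le2\eta n$. Since $\|U-V\|\le2$, it follows that

$$\|(U-V)_{\le n}\|_1\le2\eta n,\qquad\|(U-V)_{\le n}\|_2^2\le4\eta n .$$

The signs of the $\lambda_j$ do not affect the norms of $(U-V)\Lambda$. With $\lambda_{d+1}=0$, summation by parts gives

$$\|(U-V)\Lambda\|_1\le\sum_n(|\lambda_n|-|\lambda_{n+1}|)\,2\eta n=2\eta\|\Lambda\|_1,$$

$$\|(U-V)\Lambda\|_2^2\le\sum_n(\lambda_n^2-\lambda_{n+1}^2)\,4\eta n=4\eta\|\Lambda\|_2^2 .$$

As $U\Lambda U^T-V\Lambda V^T=(U-V)\Lambda U^T+V\Lambda(U-V)^T$, this proves (ii) for the first two norms.

For the third, a minimizing decomposition $\Lambda=Y+Z$ in (2.1) can be taken diagonal, with $y_j$ and $z_j$ of the same sign as $\lambda_j$. For a given value of $\sum|z_j|$, the sum $\sum z_j^2$ is smallest when $|z_j|=\min(|\lambda_j|,t)$ for some $t\ge0$. Both $Y$ and $Z$ are then ordered. Apply the trace norm bound to $Y$ and the Frobenius norm bound to $Z$. □

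### 2.4. A column-wise coupling

**Lemma 2.3.** *Let $Z$ be a random matrix with $d$ columns. Suppose that, for every $n$, the law of $Z_{\le n}$ has density at most $e^{an}$ with respect to the standard Gaussian measure. Then, on an enlarged probability space, $Z=G+H$, where $G$ is a standard Gaussian matrix and the columns of $H$ satisfy*

$$\sum_jw_j\,\mathrm E|h_j|^2\le2a\sum_jw_j\qquad\text{whenever }w_1\ge\dots\ge w_d\ge0 .$$

**Proof.** Let $\mu_j$ be the conditional law of $z_j$ given $z_1,\dots,z_{j-1}$. Given all the previous pairs, draw $(z_j,g_j)$ from the optimal quadratic coupling of $\mu_j$ with $\gamma$. The conditional law of $g_j$ is always $\gamma$, so $G$ is standard Gaussian. By (F1) and the chain rule for relative entropy,

$$\sum_{j\le n}\mathrm E|h_j|^2\le2\sum_{j\le n}\mathrm E\,\mathrm{KL}(\mu_j\|\gamma)=2\,\mathrm{KL}\big(\mathrm{law}(Z_{\le n})\,\big\|\,\gamma^{\otimes n}\big)\le2an .$$

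Multiply by $w_n-w_{n+1}$, where $w_{d+1}=0$, and sum over $n$. □

## 3. Reductions for $\widehat{\mathrm{cov}}_k^\pm$

We first pass from the approximators to the compressions, and record how positivity is used. We then reduce the finite ensemble to the expectations computed in Lemma 2.1.

**Lemma 3.1 (Averaging loses nothing).** *Let $M,N$ be PSD and let the $R_i$ be arbitrary. For either sign, whenever both sides are defined, $\widehat{\mathrm{cov}}_k^\pm(M)=\widehat{\mathrm{cov}}_k^\pm(N)$ holds if and only if $M$ and $N$ have the same compressions.*

**Proof.** Equal compressions clearly give equal approximators. For the converse, put $A_i=R_iMR_i^T$ and $B_i=R_iNR_i^T$. Then

$$\big\langle N-M,\ \widehat{\mathrm{cov}}_k^+(N)-\widehat{\mathrm{cov}}_k^+(M)\big\rangle=\frac1m\sum_i\|B_i-A_i\|_2^2. \tag{3.1}$$

Since $A_i^{-1}-B_i^{-1}=A_i^{-1}(B_i-A_i)B_i^{-1}$, we also have

$$\big\langle N-M,\ \widehat{\mathrm{cov}}_k^-(M)-\widehat{\mathrm{cov}}_k^-(N)\big\rangle=\frac1m\sum_i\|A_i^{-1/2}(B_i-A_i)B_i^{-1/2}\|_2^2 .$$

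Each right-hand side vanishes only if $A_i=B_i$ for all $i$. □

For PSD $M$, let $\tau(M)$ be the sum of all but its $\rho$ largest eigenvalues.

**Lemma 3.2 (Use of positivity).** *If $M,N$ are PSD and $X=N-M$, then*

$$\|X\|_1\le C\sqrt{\rho/k}\ \bar D_1(X)+2\tau(M)\le C\sqrt\rho\ \bar D_2(X)+2\tau(M).$$

**Proof.** We have $\|X\|_1=\mathrm{Tr}\,X+2\,\mathrm{Tr}\,X_-$, where $X_-$ is the negative part of $X$. Since $-X\preceq M$, the $j$-th largest eigenvalue of $X_-$ is at most that of $M$. Hence $\mathrm{Tr}\,X_-\le\langle X,-\Pi\rangle+\tau(M)$ for some spectral projection $\Pi$ of $X$ of rank at most $\rho$.

Taking $W=-\sqrt{k/\rho}\,\Pi$ in (2.1) gives $\langle X,-\Pi\rangle\le\sqrt{\rho/k}\,\|X\|_\star$. The first inequality now follows from (2.4), and the second from $\bar D_1\le\sqrt k\,\bar D_2$. □

Put $\delta=\sqrt{d/(mk)}$, and define three error norms:

$$\omega_1(X)=\delta\|X\|_1,\qquad\omega_2(X)=\delta\|X\|_2+\Big(\frac\delta{\sqrt k}+\delta^2\Big)\|X\|_1,\qquad\omega_3(X)=\frac d{k\sqrt m}\|X\|_2 .$$

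**Theorem 3.3 (Uniform deviation bound).** *Let $mk\ge d$ and $\epsilon\in(0,1/2]$. With probability at least $1-3e^{-d}$, the inequality*

$$|D_p(X)-\bar D_p(X)|\le\epsilon\,\bar D_p(X)+C\log(1/\epsilon)\,\omega(X) \tag{3.2}$$

*holds for all symmetric $X$ and for each of the pairs $(p,\omega)=(1,\omega_1),(2,\omega_2),(2,\omega_3)$.*

**Proof.** Fix one of the pairs. Take $\eta\in(0,1)$, put $L=\log(3/\eta)>1$, and let $\mathcal U$ be given by Lemma 2.2.

*Step 1: a fixed spectrum.* Fix a non-zero ordered $\Lambda$. Let $\mathcal B$ be the event that some $V\in\mathcal U$ satisfies

$$|D_p(V\Lambda V^T)-\bar D_p(\Lambda)|>C_1L\,\omega(\Lambda). \tag{3.3}$$

We claim that $\Pr(\mathcal B)\le e^{-2Ld}$ if the absolute constant $C_1$ is large enough.

Suppose otherwise, and condition on $\mathcal B$. Let $V$ be the first element of $\mathcal U$ that satisfies (3.3). Let $\mathbf R$ be the $mk\times d$ matrix obtained by stacking the $R_i$, and put $Z=\mathbf RV$.

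Before conditioning, $\mathbf RQ$ is standard Gaussian for any fixed $Q$ with orthonormal columns. Summing over the possible values of $V_{\le n}$, we get for every Borel set $S$

$$\Pr\{Z_{\le n}\in S\mid\mathcal B\}\le e^{2Ld}e^{Ldn}\gamma^{\otimes n}(S)\le e^{3Ldn}\gamma^{\otimes n}(S).$$

Lemma 2.3 therefore gives $Z=G+H$ with

$$\sum_jw_j\,\mathrm E'|h_j|^2\le6Ld\sum_jw_j\qquad\text{for all non-increasing }w\ge0. \tag{3.4}$$

Here $\mathrm E'$ is expectation on the conditioned and enlarged space, under which $G$ is standard Gaussian. We do not use any independence between $G$ and $H$.

Split $G$ and $H$ into $k\times d$ blocks, so that $R_iV=G_i+H_i$. The $\mathrm E'$-expectation of the left side of (3.3) is at most $T_0+2T_1+T_2$, where

$$T_0=\mathrm E'\Big|\frac1{mk}\sum_i\|G_i\Lambda G_i^T\|_p-\bar D_p(\Lambda)\Big|,$$

$$T_1=\frac1{mk}\mathrm E'\sum_i\|H_i\Lambda G_i^T\|_p,\qquad T_2=\frac1{mk}\mathrm E'\sum_i\|H_i\Lambda H_i^T\|_p .$$

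*The term $T_0$.* The variance of $\|R\Lambda R^T\|_p$ is at most $\mathrm E\|\Delta(\Lambda)\|_p^2$. By (2.2) and $k\le d$,

$$T_0\le Cm^{-1/2}\|\Lambda\|_p\le C\delta\|\Lambda\|_p. \tag{3.5}$$

*The term $T_1$.* For $p=1$, expanding into rank-one matrices gives $\sum_i\|H_i\Lambda G_i^T\|_1\le\sum_j|\lambda_j||h_j||g_j|$. Cauchy–Schwarz, (3.4) and $\mathrm E'|g_j|^2=mk$ then yield

$$T_1\le\sqrt{6L}\,\delta\|\Lambda\|_1\qquad(p=1). \tag{3.6}$$

For $p=2$, factorize $\Lambda=AB$ into diagonal matrices with entries

$$a_j=\big(\lambda_j^2+|\lambda_j|\,\|\Lambda\|_1/k\big)^{1/2},\qquad b_j=\lambda_j/a_j,$$

where $b_j=0$ if $\lambda_j=0$. Then $\|B\|\le1$ and $\mathrm{Tr}\,B^2\le k$, so (2.3) with $W=B^2$ gives $\mathrm E'\|G_iB\|^2\le Ck$. Also $\|H_i\Lambda G_i^T\|_2\le\|H_iA\|_2\|G_iB\|$. By Cauchy–Schwarz and (3.4) with $w_j=a_j^2$,

$$T_1\le C\sqrt L\,\delta\|A\|_2\le C\sqrt L\,\delta\big(\|\Lambda\|_2+\|\Lambda\|_1/\sqrt k\big)\qquad(p=2). \tag{3.7}$$

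*The term $T_2$.* For both values of $p$ we have $\sum_i\|H_i\Lambda H_i^T\|_p\le\sum_j|\lambda_j||h_j|^2$, and therefore

$$T_2\le6L\delta^2\|\Lambda\|_1. \tag{3.8}$$

For $p=2$ there is a second bound. The function $F=(\sum_i\|R_i\|^2)^{1/2}$ is 1-Lipschitz in $\mathbf R$, and $\mathrm EF^2\le Cmd$. The law of $\mathbf R$ given $\mathcal B$ has density at most $e^{2Ld}$, so (F1) implies

$$(\mathrm E'F^2)^{1/2}\le C\sqrt{md}+2\sqrt{Ld}.$$

As $\|H_i\|\le\|R_i\|+\|G_i\|$, it follows that $\mathrm E'\sum_i\|H_i\|^2\le CLmd$. Using $\|H_i\Lambda H_i^T\|_2\le\|H_i\Lambda\|_2\|H_i\|$, Cauchy–Schwarz and (3.4) with $w_j=\lambda_j^2$, we obtain

$$T_2\le CL\,\omega_3(\Lambda)\qquad(p=2). \tag{3.9}$$

These estimates give $T_0+2T_1+T_2\le CL\,\omega(\Lambda)$ for each pair:

- For $\omega_1$, use (3.5), (3.6), (3.8) and $\delta\le1$.
- For $\omega_2$, use (3.5), (3.7) and (3.8).
- For $\omega_3$, use (3.5), (3.7), (3.9), $\|\Lambda\|_1\le\sqrt d\|\Lambda\|_2$ and $\delta\le\delta\sqrt{d/k}=d/(k\sqrt m)$.

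The constant does not depend on $C_1$. For large $C_1$ this contradicts (3.3), which proves the claim.

*Step 2: all matrices.* Consider the norm $q=\bar D_p+C_1L\omega$, which is invariant under orthogonal conjugation. The set of ordered $\Lambda$ with $q(\Lambda)=1$ contains an $\eta$-net $\mathcal L$ for $q$ of size at most $e^{Ld}$. By Step 1, with probability at least $1-e^{-d}$,

$$|D_p(X')-\bar D_p(X')|\le C_1L\,\omega(X')\qquad\text{for all }X'=V\Lambda'V^T,\ V\in\mathcal U,\ \Lambda'\in\mathcal L. \tag{3.10}$$

Let $X=U\Lambda U^T$, with $\Lambda$ ordered and $q(X)=1$. Take $V$ from Lemma 2.2(ii), and $\Lambda'\in\mathcal L$ within $\eta$ of $\Lambda$. The matrix $U\Lambda U^T-V\Lambda V^T$ has trace zero, so Lemma 2.2 and (2.4) give

$$q(X-X')\le C\sqrt\eta+\eta=:\theta .$$

Choose $\eta=c\epsilon^2$ so that $\theta\le\epsilon/4$.

By (3.10), $D_p(X')\le1$. The supremum $K$ of the seminorm $D_p$ on the unit sphere of $q$ therefore satisfies $K\le1+\theta K$, so $K\le2$. Consequently

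$$|D_p(X)-\bar D_p(X)|\le C_1L\,\omega(X')+3\theta\le C_1L\,\omega(X)+4\theta\,q(X).$$

This extends to all $X$ by homogeneity. Since $L\le C\log(1/\epsilon)$, it implies (3.2). A union bound over the three pairs finishes the proof. □

## 4. Main Result for Exact Reconstruction

**Theorem 4.1 (Sufficient ensemble size).** *If $m\ge Cd\rho/k^2$, then with probability at least $1-3e^{-d}$ all PSD matrices $M,N$ satisfy*

$$\|N-M\|_1\le C\sqrt{\rho/k}\ D_1(N-M)+4\tau(M). \tag{4.1}$$

*On the same event, every PSD matrix $M$ of rank at most $\rho$ is determined among all PSD matrices by any one of the following: its compressions, $\widehat{\mathrm{cov}}_k^+(M)$, or $\widehat{\mathrm{cov}}_k^-(M)$ when this is defined. For such $M$ and all PSD $N$,*

$$\|N-M\|_1\le\frac{C\rho}{k^2}\,\big\|\widehat{\mathrm{cov}}_k^+(N)-\widehat{\mathrm{cov}}_k^+(M)\big\|. \tag{4.2}$$

**Proof.** The hypothesis implies $mk\ge d$. Put $X=N-M$. Theorem 3.3 with $\epsilon=1/2$ gives $\bar D_1(X)\le2D_1(X)+C\delta\|X\|_1$. By Lemma 3.2,

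$$\|X\|_1\le C\sqrt{\rho/k}\ D_1(X)+C\sqrt{\frac{d\rho}{mk^2}}\,\|X\|_1+2\tau(M).$$

The coefficient of $\|X\|_1$ on the right is at most $1/2$ if the constant in the hypothesis is large enough. This proves (4.1). The uniqueness statements follow from it and Lemma 3.1.

Finally, Cauchy–Schwarz and (3.1) give

$$D_1(X)^2\le\frac1{mk}\sum_i\|R_iXR_i^T\|_2^2\le\frac1k\|X\|_1\,\big\|\widehat{\mathrm{cov}}_k^+(N)-\widehat{\mathrm{cov}}_k^+(M)\big\| .$$

Squaring (4.1) with $\tau(M)=0$ yields (4.2). □

**Remark 4.1.** Reconstruction is a semi-definite feasibility problem and does not require knowledge of $\rho$. If one observes $Y_i=R_iMR_i^T+E_i$, one can minimize $\sum_i\|R_iNR_i^T-Y_i\|_1$ over PSD $N$. Any minimizer has $D_1(N-M)\le\frac2{mk}\sum_i\|E_i\|_1$, so (4.1) bounds its error.

**Remark 4.2.** Equality of compressions depends only on the row spaces of the $R_i$. The uniqueness statements therefore also hold for projections with Haar distributed orthonormal rows.

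The next theorem shows that the order $d\rho/k^2$ cannot be improved. Part (a) uses an antipodal argument that is standard in approximation theory [4]. Related topological bounds for matrix recovery appear in [7].

**Theorem 4.2 (Necessary ensemble size).**

*(a) Let the $R_i$ be arbitrary and $mk(k+1)/2<\rho\bar\rho$. Then there are orthogonal projection matrices $M,N$ of rank $\rho$ with the same compressions and $\|M-N\|=1$. Over all such projection matrices, the smallest worst-case spectral norm error in estimating $\mathrm{cov}_k^\pm(M)$ from the compressions is attained by a fixed multiple of $I_d$.*

*(b) Let the $R_i$ be Gaussian and $m<d\rho/(3k^2)$. For any fixed PSD matrix $M$ of rank $\rho$, there is almost surely another PSD matrix of rank $\rho$ with the same compressions.*

**Proof.** The compressions consist of $n=mk(k+1)/2$ real numbers.

(a) For a $\bar\rho\times\rho$ matrix $B$ with $\|B\|=1$, let $\Pi_B$ be the orthogonal projection onto $\{(x,Bx):x\in\mathbb R^\rho\}$. These $B$ form a sphere of dimension $\rho\bar\rho-1\ge n$. By the Borsuk–Ulam theorem, $\Pi_B$ and $\Pi_{-B}$ have the same compressions for some $B$.

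Choose unit vectors $x,y$ with $Bx=y$ and $B^Ty=x$. Then $(x,y)$ lies in the range of $\Pi_B$ and in the kernel of $\Pi_{-B}$, so $\|\Pi_B-\Pi_{-B}\|=1$.

By rotation invariance, $\mathrm{cov}_k^\pm(\Pi)=\alpha I+\beta\Pi$ for every orthogonal projection $\Pi$ of rank $\rho$, with $\alpha,\beta$ independent of $\Pi$. Any estimator therefore has error at least $|\beta|/2$ at $\Pi_B$ or at $\Pi_{-B}$. The matrix $(\alpha+\beta/2)I$ has exactly this error at every $\Pi$.

(b) Since $n<d\rho/3$, either $n<\rho(\rho+1)/2$ or $n<\rho\bar\rho$. In the first case, some non-zero symmetric $X$ supported on the range of $M$ has zero compressions. Take $M+tX$ with $t\ne0$ small.

In the second case, consider the orbit $\{OMO^T:O\text{ orthogonal}\}$. It is a connected analytic manifold of dimension at least $\rho\bar\rho>n$. For fixed $R_i$ the compression map is analytic on it, so its differential has constant rank on an open set of full measure. The fibres through points of that set have positive dimension. Thus, for an independent Haar distributed $O$, the matrix $OMO^T$ almost surely shares its compressions with another point of the orbit. The same holds for $M$, because $(R_iO)_i$ has the same law as $(R_i)_i$. □

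## 5. Main Result for Stability in the Frobenius Norm

Define the stability constant of the ensemble by

$$s=\inf\frac{\sum_{i=1}^m\|R_i(N-M)R_i^T\|_2^2}{mk^2\,\|N-M\|_2^2},$$

where the infimum is over distinct PSD matrices $M,N$ with $\mathrm{rank}(M)\le\rho$. By (2.5), the corresponding constant for the infinite ensemble lies between 1 and 3. The threshold (1.2) can be written as

$$m_F=\max\Big\{\frac{d\rho}{k^2},\ \min\Big(\frac{d\sqrt\rho}k,\frac{d^2}{k^2}\Big)\Big\}.$$

**Theorem 5.1 (Ensemble size for Frobenius stability).**

*(a) If $m\ge Cm_F$, then with probability at least $1-3e^{-d}$ all PSD matrices $M,N$ satisfy*

$$\|N-M\|_2\le C\,D_2(N-M)+C\,\tau(M)/\sqrt\rho, \tag{5.1}$$

*and in particular $s\ge c$.*

*(b) For every $m$, we have $\mathrm E\,s\le Cm/m_F$.*

Part (b) does not follow from counting parameters. Its reason is that each small group of projections confuses the leading eigenvector of $M$ with a short vector orthogonal to it. The other projections barely detect this vector. Adding the outer products of the short vectors gives a matrix that imitates $M$ in every compression. The following lemma makes this precise.

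**Lemma 5.2.** *Let $\rho\ge2$, $r=\min(m,\rho-1)$ and $t=\lceil m/r\rceil k/d$. Suppose that $t\le1/10$. There are a non-random PSD matrix $M$ and a random PSD matrix $N$, both of rank at most $\rho$, such that $Me_1=e_1$, $Ne_1=0$ and*

$$\mathrm E\|R_i(M-N)R_i^T\|_2^2\le52\,k^2rt^2\qquad\text{for every }i.$$

*Here $e_1,\dots,e_d$ is the canonical basis.*

**Proof.** Partition $\{1,\dots,m\}$ into $r$ non-empty groups $J_1,\dots,J_r$, each of size at most $\lceil m/r\rceil$. Stack the projections in group $a$ into a matrix $[g_a\ \ S_a]$, with first column $g_a$ and $n_a\le td$ rows. Define

$$w_a=\begin{bmatrix}0\\ S_a^T(S_aS_a^T)^{-1}g_a\end{bmatrix}.$$

Then $R_iw_a=R_ie_1$ for $i\in J_a$. The vectors $w_a$ are independent and rotation invariant in $e_1^\perp$.

The variable $|w_a|^2=g_a^T(S_aS_a^T)^{-1}g_a$ has Hotelling's distribution: it is a ratio of independent chi-square variables with $n_a$ and $d-n_a$ degrees of freedom. The hypothesis implies $d\ge10$ and $d-n_a-4\ge d/2$. Hence

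$$\mu_a:=\mathrm E|w_a|^2=\frac{n_a}{d-n_a-2}\le2t,\qquad\mathrm E|w_a|^4=\frac{n_a(n_a+2)}{(d-n_a-2)(d-n_a-4)}\le12t^2 .$$

Set

$$M=e_1e_1^T+\sum_{b=1}^r\mu_be_{b+1}e_{b+1}^T,\qquad N=\sum_{b=1}^rw_bw_b^T .$$

For $i\in J_a$, the compressions of $e_1e_1^T$ and $w_aw_a^T$ cancel. Thus $R_i(M-N)R_i^T=R_iY_aR_i^T$, where

$$Y_a=\sum_b\mu_be_{b+1}e_{b+1}^T-\sum_{b\ne a}w_bw_b^T$$

is independent of $R_i$. Its trace satisfies

$$\mathrm E(\mathrm{Tr}\,Y_a)^2=\mu_a^2+\sum_{b\ne a}\mathrm{Var}(|w_b|^2)\le12rt^2 .$$

The two sums defining $Y_a$ are PSD, so their inner product is non-negative. Also $\mathrm E(w_b^Tw_{b'})^2=\mu_b\mu_{b'}/(d-1)$ for $b\ne b'$. Therefore

$$\mathrm E\|Y_a\|_2^2\le4rt^2+12rt^2+\frac{4r^2t^2}{d-1}\le20rt^2 .$$

Applying (2.5) conditionally on $Y_a$ gives the result. □

**Proof of Theorem 5.1.** (a) We work on the event of Theorem 3.3 with $\epsilon=1/2$, and put $X=N-M$. There are two cases.

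Suppose first that $m\ge Cd^2/k^2$. The pair $(2,\omega_3)$ and (2.4) give

$$c\|X\|_2\le D_2(X)+\frac{Cd}{k\sqrt m}\|X\|_2 .$$

The last term can be absorbed, and (5.1) follows.

Otherwise $m\ge C\max(d\rho/k^2,\ d\sqrt\rho/k)$. Given a small absolute constant $\theta$, a large enough $C$ ensures that $\delta\le\theta$ and $\delta/\sqrt k+\delta^2\le\theta/\sqrt\rho$. By Lemma 3.2 and (2.4),

$$\omega_2(X)\le C\theta\,\bar D_2(X)+2\theta\,\tau(M)/\sqrt\rho .$$

Insert this into $\bar D_2(X)\le2D_2(X)+C\omega_2(X)$ and absorb the multiple of $\bar D_2(X)$. Since $\|X\|_2\le C\bar D_2(X)$, we again obtain (5.1).

In both cases $s\ge c$ follows from $D_2(X)^2\le(mk^2)^{-1}\sum_i\|R_iXR_i^T\|_2^2$.

(b) Put $\theta=m/m_F$. A fixed rank-one difference in (2.5) shows that $\mathrm E\,s\le3$. We may therefore assume $\theta\le1/800$.

If $m_F=d\rho/k^2$, then $s=0$ almost surely by Theorem 4.2(b).

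Otherwise $k>\sqrt\rho$, so $\rho\ge2$, and $m=\theta\min(d\sqrt\rho/k,\ d^2/k^2)$. In the notation of Lemma 5.2,

$$rt^2\le\frac{4m^2k^2}{rd^2}\le\max\Big(\frac{4mk^2}{d^2},\ \frac{8m^2k^2}{\rho d^2}\Big)\le8\theta .$$

In particular $t\le1/10$, so the lemma applies. Its matrices satisfy $\|M-N\|_2\ge1$, and hence $\mathrm E\,s\le416\,\theta$. □

## 6. Comparison with plain averaging

We now compare the size at which the ensemble becomes lossless with the size at which the average (1.1) becomes useful. Let $M$ be an orthogonal projection matrix of rank $\rho$. The expectations computed in [8, eqs. (3.14)–(3.15)] can be written as

$$\mathrm{cov}_k^\pm(M)=\alpha_\pm\Big(I\pm\frac{k+1}\rho M\Big),\qquad\alpha_+=k\rho,\qquad\alpha_-=\frac k{\rho-k-1}.$$

The best multiple of the identity thus has spectral norm error $\alpha_\pm(k+1)/(2\rho)$.

**Proposition 6.1.** *For this $M$,*

$$\mathrm E\big\|\widehat{\mathrm{cov}}_k^\pm(M)-\mathrm{cov}_k^\pm(M)\big\|\ge\frac{2\alpha_\pm}\pi\sqrt{\frac{\bar\rho-1}{mk}} .$$

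**Proof.** In an eigenbasis of $M$, write $R_i=[P_i\ \ g_i\ \ S_i]$. Here $P_i$ corresponds to the range of $M$, and $g_i$ is a single column. The error matrix contains the sub-matrix $m^{-1}\sum_iS_i^T(P_iP_i^T)^{\pm1}g_i$.

Since $\mathrm E[(P_iP_i^T)^{\pm1}]=(\alpha_\pm/k)I_k$, Jensen's inequality bounds its expected norm below by $\frac{\alpha_\pm}{mk}\mathrm E|\sum_iS_i^Tg_i|$. The last norm is distributed as a product of independent chi variables with $mk$ and $\bar\rho-1$ degrees of freedom. Now use $\mathrm E\chi_n\ge\sqrt{2n/\pi}$. □

For $\rho\le d/2$ and large $d$, the average therefore needs at least order $d\rho^2/k^3$ projections to improve on a matrix that ignores the data. This exceeds the size in Theorem 4.1 by a factor of order $\rho/k$. When $k\ll\rho$, there is a wide range of ensemble sizes in which $\widehat{\mathrm{cov}}_k^\pm(M)$ is a worse estimate of its expectation than a multiple of the identity, and yet determines that expectation exactly.

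## 7. Conclusions and future work

We determined, up to absolute constants, the ensemble size at which random projection based regularization becomes reversible, and the size at which the compressions become stable in the Frobenius norm. In particular, the ensembles of order $d$ considered in [8] have both properties when $k$ is a large enough multiple of $\sqrt\rho$. They have neither when $k$ is a small enough multiple of $\sqrt\rho$.

Several questions remain open. We have not determined the sharp constants. Our reconstruction solves a semi-definite program in dimension $d$, and it would be useful to reach the same thresholds with an algorithm that retains the low-dimensional parallel structure of the ensemble. Finally, the coupling relies on rotation invariance, so sparse or sign-valued projections would need a further idea.
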